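# The Exact Stability Threshold of Multiblock Proximal Splitting under Moreau-Yosida Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual scheme of Laude, Wu and Cremers uses a Moreau-Yosida regularization with parameter $\lambda$ to stabilize the dual variable of ADMM. Its analysis needs a penalty $\rho$ with $\rho\lambda\ge1$. We determine how much of this stabilization is necessary when the problem is convex and has $N$ nonsmooth blocks. For every $N\ge3$ we give an explicit number $\kappa_N\in(0,1)$ such that the scheme converges on all coercive convex problems if and only if $\rho\lambda>\kappa_N$. One has $\kappa_3\approx0.075$, and $N(1-\kappa_N)$ tends to a constant close to $5.335$. The worst case is a least-squares problem with four equations. The matching convergence proof sums subgradient inequalities with weights given by a fractional difference of order close to $1-2/N$.

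## 1 Introduction

This paper concerns the regularized consensus problem

$$
\underset{u,\,v}{\text{minimize}}\quad e_\lambda f(v)+\sum_{i=1}^{N-1}g_i(u_i)\qquad\text{subject to}\quad \sum_{i=1}^{N-1}A_iu_i=v. \tag{1}
$$

Here $e_\lambda f(v)=\inf_z f(z)+\frac1{2\lambda}\|z-v\|^2$ is the Moreau envelope. Unless stated otherwise, $f$ and the $g_i$ are proper, lower semi-continuous and convex on Euclidean spaces. An example is a Huberized regression or classification model whose features fall into several groups.

For $N=2$, Laude, Wu and Cremers [8] substitute $v=z+w$ and sweep over $u,z,w$ in the augmented Lagrangian with penalty $\rho$. The block $w$ can be eliminated, leaving a damping factor $1/(1+\rho\lambda)$ in the dual update. For $\rho\lambda\ge1$ they obtain a decreasing Lyapunov function, even without convexity. Their robust regression experiment, however, starts from small penalties, where that function is of no use. We ask how small $\rho\lambda$ can be before the regularization ceases to stabilize the sweep.

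The scheme is a direct multiblock ADMM, and such methods can diverge on convex problems [2], even if the last constraint matrix is the identity [19]. Convergence is known when all but two blocks are strongly convex and the penalty is small [14], whereas here only $w$ is strongly convex. For a smooth last block and any $N$, descent arguments apply when the penalty is large [6, 10]. The condition in [10] reads $\rho\lambda>\sqrt2$ in our notation, and the argument of [8] reaches $\rho\lambda\ge1$. The result closest to ours is due to Lin, Ma and Zhang [11]: for $N=2$ and convex data, *every* penalty works. For $N\ge3$ and $\rho\lambda<1$ we know of no earlier guarantee without further assumptions on the data.

Quadratic test problems need not reveal the answer. For instance, two-block ADMM converges on convex quadratic problems for all dual step sizes below $2$ [15], but it can fail on general convex problems within that range [13]. For the present scheme we show that quadratics are exactly the worst case. We make the following contributions:

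- We define a threshold $\kappa_N$ by a scalar trigonometric condition and determine its asymptotics in Section 2.
- We prove convergence for all convex data and all positive semidefinite proximal terms when $\rho\lambda>\kappa_N$; see Section 3. In the new range $\kappa_N<\rho\lambda<1$ the proof needs no coercivity and gives a dimension-free rate.
- We construct a non-convergent instance for every $0<\rho\lambda\le\kappa_N$ in Section 4. In particular, the theorem of [11] fails as soon as one block is added.

## 2 The Multiblock Scheme and Its Threshold

### 2.1 Derivation

Write $x=(u_1,\dots,u_{N-1},z)$ and $(f_1,\dots,f_N)=(g_1,\dots,g_{N-1},f)$. Put $A_N=-I$ and $Ax=\sum_{i\le N}A_ix_i$. Problem (1) amounts to minimizing the quadratic penalty

$$
Q(x)=\sum_{i=1}^Nf_i(x_i)+\frac1{2\lambda}\|Ax\|^2 .
$$

The special form of $A_N$ plays no role below. Following [8], we introduce $w=Ax$ as a last block and apply ADMM. Each iteration ends with $w=\lambda y$, where $y$ is the multiplier. Eliminating $w$ gives the following method.

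> **Algorithm 1 (multiblock primal-dual scheme).** Fix $\rho>0$ and symmetric matrices $M_i\succeq0$. For $t=1,2,\dots$ compute, in the order $i=1,\dots,N$,
> $$x_i^{t}\in\arg\min_{x_i}\ f_i(x_i)+\frac\rho2\Big\|\sum_{j<i}A_jx_j^{t}+A_ix_i+\sum_{j>i}A_jx_j^{t-1}+\big(\tfrac1\rho-\lambda\big)y^{t-1}\Big\|^2+\frac12\|x_i-x_i^{t-1}\|_{M_i}^2,$$
> and then set $y^t=(y^{t-1}+\rho Ax^t)/(1+\rho\lambda)$.

For $N=2$, $M_1=\sigma^{-1}I-\rho A_1^\top A_1$ and $M_2=0$, this is Algorithm 1 of [8]. A *run* is any infinite sequence obeying these updates. Throughout, $\kappa:=\rho\lambda$.

If $x^*$ minimizes $Q$, then $y^*:=Ax^*/\lambda$ satisfies $-A_i^\top y^*\in\partial f_i(x_i^*)$. Hence the functions

$$\Delta_i(x_i):=f_i(x_i)-f_i(x_i^*)+\langle y^*,A_i(x_i-x_i^*)\rangle$$

are nonnegative, and

$$
Q(x)-\min Q=\sum_i\Delta_i(x_i)+\frac1{2\lambda}\|A(x-x^*)\|^2. \tag{2}
$$

In particular, $y^*$ does not depend on the choice of $x^*$.

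**Definition 1 (stable parameter).** A number $\kappa>0$ is *stable for $N$ blocks* if every run of Algorithm 1 with $\rho\lambda=\kappa$, on every convex problem with coercive $Q$, satisfies $Q(x^t)\to\min Q$ and $y^t\to y^*$.

In that case the iterates are bounded and all their limit points yield solutions of (1).

### 2.2 The Threshold

For $0\le\kappa\le1$ and a complex variable $\zeta$, put

$$
\delta=1-\zeta,\qquad R(\zeta)=\frac{1+\delta}{1+\kappa\delta}.
$$

We will see that $\zeta R$ is the transfer function from the end of one sweep to the start of the next. All powers and logarithms are principal.

**Definition 2 (stability margin).** For $N\ge3$ and $0<\theta\le\pi$, let $R=R(e^{-\mathrm i\theta})$ and $\phi=\theta-\arg R$. The margin is

$$
\Gamma_N(\kappa,\theta)=N\log\frac{\cos((\pi-\phi)/N)}{\cos(\pi/N)}-\log|R|=\int_0^\phi\tan\frac{\pi-x}{N}\,dx-\log|R|.
$$

**Lemma 1.** *There is a unique $\kappa_N\in(0,1)$ such that, for $\kappa\in(0,1]$, the margin is positive on all of $(0,\pi]$ exactly when $\kappa>\kappa_N$. The margin has a zero in $(0,\pi]$ if $0<\kappa\le\kappa_N$, and it takes both signs if $0<\kappa<\kappa_N$. Moreover,*

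$$
\lim_{N\to\infty}N(1-\kappa_N)=\min_{0<\theta\le\pi}\frac{\theta(2\pi-\theta)(5-4\cos\theta)}{6(1-\cos\theta)}. \tag{3}
$$

*Proof.* The point $\delta$ lies in the first quadrant, and $\arg(1+\delta)\le\sin\theta<\theta$. Thus $0<\phi\le\theta$, the angle $\phi$ is nondecreasing in $\kappa$, and $|R|$ is strictly decreasing in $\kappa$. Also

$$
\log R=\mathrm i(1-\kappa)\theta+\tfrac12(1-\kappa)(2+\kappa)\theta^2+O(\theta^3). \tag{4}
$$

So $\Gamma_N/\theta$ extends continuously to $\theta=0$ with value $\kappa\tan(\pi/N)$, and its minimum over $[0,\pi]$ is continuous and strictly increasing in $\kappa$. This minimum is positive at $\kappa=1$. It is negative at $\kappa=0$, where $\Gamma_N=-\theta^2+O(\theta^3)$. Its zero $\kappa_N$ has the stated properties.

For $\kappa=1-c/N$, the function $N\Gamma_N/\theta$ converges uniformly to

$$
\frac{2\pi-\theta}2-\frac{3c(1-\cos\theta)}{\theta(5-4\cos\theta)},
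$$

which gives (3). ∎

Our main result is the following.

**Theorem 1.** *Let $N\ge3$. A number $\kappa>0$ is stable for $N$ blocks if and only if $\kappa>\kappa_N$.*

Sufficiency follows from Theorem 2 and Proposition 1, and necessity from Theorem 3.

## 3 Convergence Analysis

The descent proof in [8] compares each iterate with its predecessor. We compare it with all other iterates and with a minimizer. This is the multiplier method of Zames and Falb [20] and Willems and Brockett [17], which was brought to optimization algorithms in [9]. Our task is to find multipliers that lose nothing.

Fix $\kappa\in(\kappa_N,1)$ and set

$$
\beta=\frac{\kappa}{1+\kappa},\qquad \nu=1-2\beta,\qquad r_j=\frac\nu2\beta^{j-1}.
$$

Then

$$
R=(1+\nu)\frac{1-\zeta/2}{1-\beta\zeta}=(1+\nu)\Big(1-\sum_{j\ge1}r_j\zeta^j\Big),\qquad \sum_{j\ge1}r_j=\frac{1-\kappa}2\le\nu .
$$

Call a bounded sequence $(a_n)$ *excessive* if $a_n\ge\sum_{j\ge1}r_ja_{n+j}$ for all $n$. Taking infima shows that such a sequence is nonnegative.

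The next three lemmas are proved in the appendix. The first locates $\kappa_N$ accurately enough for the other two.

**Lemma 2.** *If $N\le700$, then $\nu<\frac8{3(N-1)}$. If $N>700$, then $\nu<\frac{2.67}{N-1}$.*

The limit (3) is slightly larger than $16/3$, and this forces a small correction of our multipliers for large $N$. Let $\psi=0$ if $N\le700$. Otherwise let

$$
\psi(\zeta)=\sum_{k\ge1}\psi_k\zeta^k,\qquad \psi_k=\frac{\tau_k\sigma_k}{200N},\qquad \sigma_k=\Big(\frac{\sin(k/8)}{k/8}\Big)^4,
$$

where $\tau_k=0,-1,1$ for $k\equiv0,1,2\pmod 3$, respectively. For $0<s<2/N$, the multipliers of block $i$ are

$$
F^{(i)}=\delta\,V R^{(i-2)/N},\qquad G^{(i)}=R^{(i-1)/N},\qquad\text{where } V=\delta^{-s}e^{\psi}. \tag{5}
$$

The following sign condition makes them compatible with convexity.

**Lemma 3.** *Let $s<2/N$ be sufficiently close to $2/N$, and write $F^{(i)}=F_0-\sum_{n\ge1}F_n\zeta^n$. Then $(F_n)_{n\ge1}$ is nonnegative for $i=1$ and excessive for $2\le i\le N$.*

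Positivity of the margin makes them compatible with the sweep.

**Lemma 4.** *Let*

$$
H(\omega)=V(\omega^N)\big(R(\omega^N)^{-1/N}-\omega\big),\qquad H_0=VR^{-1/N}.
$$

*If $s<2/N$ is sufficiently close to $2/N$, there is $c>0$ such that almost everywhere on the unit circle*

$$
\operatorname{Re}H\ge c|H|,\qquad \operatorname{Re}H_0\ge c|H_0|,\qquad |H(\omega)|\ge c|1-\omega|^{1-s}.
$$

Fix $s$ for which both lemmas hold. In this section, constants $c,C>0$ depend only on $N,\kappa,s$. Power series in $\zeta$ act on sequences $(a^t)_{t\ge1}$, extended by zero to $t\le0$, through $(\zeta a)^t=a^{t-1}$. We write $\langle a,b\rangle_T=\sum_{t=1}^T\langle a^t,b^t\rangle$.

**Lemma 5.** *Let $v^t\in\partial\Delta_i(x_i^t)$ and $X^t=x_i^t-x_i^*$ for $t\ge1$. Then, for every $T$,*

$$
\langle G^{(i)}v,F^{(i)}X\rangle_T\ \ge\ c\sum_{t=1}^T(T-t+1)^{s-1}\Delta_i(x_i^t).
$$

*Proof.* Drop the superscript $(i)$. Since $F(1^-)=0$, the coefficients $W_n=F_0-\sum_{k=1}^nF_k$ of $W=F/\delta$ decrease to zero. We have $W(x)\sim e^{\psi(1)}(1-x)^{-s}$ as $x\uparrow1$. By the Tauberian theorem for monotone coefficients [3, XIII.5], $n^{1-s}W_n$ has a positive limit. Hence $W_n\ge c(n+1)^{s-1}$.

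Write $G=R^b=G_0-\sum_{j\ge1}G_j\zeta^j$, so that $G_0-\sum_{j\geq 1} G_j=1$. The sequence $(G_j)_{j\ge1}$ is nonnegative and nonincreasing. This is trivial for $b=0$. For $0<b<1$ it follows from

$$
R^b=\frac{\sin\pi b}{\pi}\int_0^\infty\frac{R}{R+x}\,x^{b-1}dx,
$$

because $R/(R+x)$ is a positive multiple of $(1-\zeta/2)/(1-\beta_x\zeta)$ with $\beta\le\beta_x\le\frac12$.

We claim that for $n\ge1$,

$$
G_0F_n\ge\sum_{j\ge1}G_jF_{n+j},\qquad F_0G_n\ge\sum_{j\ge1}F_jG_{n+j}. \tag{6}
$$

(These are discrete analogues of Vigon's compatibility conditions for Wiener-Hopf factors [16].) The second inequality follows from monotonicity of $(G_j)$ and $F_0=\sum_{j\ge1}F_j$. For $i=1$, the first just says $F_n\ge0$. For $i\ge2$, write $G=R^{b-1}R$. Substituting the forward shift for $\zeta$ in $R$ maps the excessive sequence $(F_n)$ to a nonnegative one. The remaining factor

$$
R^{b-1}=(1+\nu)^{b-1}\exp\Big((1-b)\sum_{k\ge1}(2^{-k}-\beta^k)\frac{\zeta^k}k\Big)
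$$

has nonnegative summable coefficients. This proves (6).

Let $\mathsf F,\mathsf G$ be the lower triangular $T\times T$ Toeplitz matrices of $F,G$, and let $K=\mathsf G^\top\mathsf F$. Each off-diagonal entry of $K$ is a partial sum of a right-hand side in (6) minus the corresponding left-hand side. It is therefore nonpositive. The vectors $\mathsf F\mathbf 1\ge0$ and $\mathsf G\mathbf 1\ge\mathbf 1$ are nonincreasing, so $K\mathbf 1\ge0$ and $(K^\top\mathbf 1)_t\ge W_{T-t}$. The subgradient inequality now gives

$$
\begin{aligned}
\langle Gv,FX\rangle_T&=\sum_{t\ne t'}|K_{tt'}|\langle v^t,X^t-X^{t'}\rangle+\sum_t(K\mathbf 1)_t\langle v^t,X^t\rangle\\
&\ge\sum_t(K^\top\mathbf 1)_t\,\Delta_i(x_i^t).\qquad∎
\end{aligned}
$$

We can now prove convergence. The block-dependent powers of $R$ in (5) are chosen so that the whole sweep is described by the single scalar function $H$.

**Theorem 2.** *Let $N\ge3$ and $\kappa_N<\kappa<1$, and let $Q$ have a minimizer $x^*$. Every run of Algorithm 1 satisfies $Q(x^t)\to\min Q$ and $y^t\to y^*$. Moreover, for every $0<s<2/N$,*

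$$
\frac1T\sum_{t=1}^T\big(Q(x^t)-\min Q\big)\le C(N,\kappa,s)\,E_0\,T^{-s},
$$

*where $E_0=\rho^{-1}\|y^0-y^*\|^2+\sum_i\big(\rho\|A_i(x_i^0-x_i^*)\|^2+\|x_i^0-x_i^*\|_{M_i}^2\big)$.*

*Proof.* It suffices to treat $s$ close to $2/N$. Dividing $Q$, $M_i$ and $y$ by $\rho$, we may assume $\rho=1$ and $\lambda=\kappa$.

*Step 1: the sweep as a filter.* Put $X_i^t=x_i^t-x_i^*$, $\xi_i^t=A_iX_i^t$ and $\eta^t=y^t-y^*$. For $0\le i\le N$ and $t\ge1$, let

$$
p_i^t=\sum_{j\le i}\xi_j^t+\sum_{j>i}\xi_j^{t-1}+(1-\kappa)\eta^{t-1}. \tag{7}
$$

The updates are equivalent to

$$
v_i^t:=-A_i^\top p_i^t-M_i(x_i^t-x_i^{t-1})\in\partial\Delta_i(x_i^t),\qquad(1+\kappa)\eta^t=\eta^{t-1}+\sum_j\xi_j^t. \tag{8}
$$

To separate off the initial data, define

$$
\tilde\eta=(1+\kappa-\zeta)^{-1}\sum_j\xi_j,\qquad \tilde p_i=\sum_{j\le i}\xi_j+\zeta\sum_{j>i}\xi_j+(1-\kappa)\zeta\tilde\eta .
$$

The difference

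$$p_i^t-\tilde p_i^t=\mathbf 1_{t=1}\sum_{j>i}\xi_j^0+(1-\kappa)(1+\kappa)^{1-t}\eta^0$$

has $\ell^1$ norm at most $C\sqrt{E_0}$. Furthermore,

$$
\tilde p_i-\tilde p_{i-1}=\delta\xi_i,\qquad \tilde p_N=(1+\kappa\delta)\tilde\eta,\qquad \tilde p_0=\zeta(1+\delta)\tilde\eta=\zeta R\,\tilde p_N. \tag{9}
$$

Set $q_i=R^{(i-1)/N}\tilde p_i$. Then (5) and (9) give

$$
q_0=\zeta q_N,\qquad F^{(i)}\xi_i=V\big(R^{-1/N}q_i-q_{i-1}\big).
$$

Arrange these vectors in one sequence $q=(q_1^1,\dots,q_N^1,q_1^2,\dots)$. Let $\omega$ denote its delay, so that $\zeta=\omega^N$. The sequences $F^{(i)}\xi_i$, arranged in the same way, form exactly $Hq$.

*Step 2: the energy estimate.* Put $m_i=G^{(i)}\delta M_i^{1/2}X_i$, so that $M_i^{1/2}F^{(i)}X_i=H_0m_i$. Let $\Delta^t=\sum_i\Delta_i(x_i^t)$. Summing Lemma 5 over $i$ yields

$$
c\sum_{t\le T}(T-t+1)^{s-1}\Delta^t+\langle q+a,Hq\rangle_{NT}+\sum_i\langle m_i+a_i,H_0m_i\rangle_T\le0 .
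$$

Here $a$ interleaves the sequences $G^{(i)}(p_i-\tilde p_i)$, and $a_i=-G^{(i)}(\mathbf 1_{t=1}M_i^{1/2}X_i^0)$. All of these have $\ell^1$ norm at most $C\sqrt{E_0}$.

Since $s<1$, the functions $H$ and $H_0$ lie in the Hardy space $H^1$, so their Taylor and Fourier coefficients agree. Let $\hat q_n$ be the generating polynomial of the first $n$ terms of $q$. With normalized integrals over the circle, Lemma 4 and Young's inequality give

$$
\langle q+a,Hq\rangle_n\ge\int\operatorname{Re}H\,\|\hat q_n\|^2-\|a\|_{\ell^1}\int|H|\,\|\hat q_n\|\ge\frac c2\int|H|\,\|\hat q_n\|^2-CE_0 .
$$

In the same way, each term containing $H_0$ is at least $-CE_0$. Therefore

$$
\sum_{t\le T}(T-t+1)^{s-1}\Delta^t+\int|H|\,\|\hat q_{NT}\|^2\le CE_0\qquad\text{for all }T. \tag{10}
$$

*Step 3: convergence.* By Lemma 4, $1/|H|$ is integrable, so $L^2(|H|)$ embeds continuously in $L^1$. A weak cluster point of $(\hat q_{NT})_T$ in $L^2(|H|)$ is thus an integrable function whose Fourier coefficients are the terms of $q$. The Riemann-Lebesgue lemma gives $q\to0$.

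The sequences $\tilde p_i$, $\tilde\eta$ and $\sum_j\xi_j$ arise from the $q_i$ through power series with summable coefficients. Hence $p_i^t\to0$, $y^t\to y^*$ and $Ax^t\to Ax^*$. By (8),

$$
\Delta^t-\Delta^{t-1}\le-\sum_i\langle p_i^t,p_i^t-p_{i-1}^t\rangle\to0 .
$$

For each fixed $n$ we get $\Delta^{T-n}\ge\Delta^T-o(1)$. Thus (10) implies $\limsup_T\Delta^T\cdot\sum_{k\le n}k^{s-1}\le CE_0$. Letting $n\to\infty$ gives $\Delta^T\to0$, and (2) gives $Q(x^T)\to\min Q$.

*Step 4: the rate.* Estimate (10) gives $\sum_{t\le T}\Delta^t\le CE_0T^{1-s}$. For $n=NT$, the arc of measure $1/(2n)$ centered at $1$ carries at most half of $\int\|\hat q_n\|^2$, by Cauchy-Schwarz. Off that arc, $|H|\ge cn^{s-1}$. So $\int\|\hat q_n\|^2\le CE_0T^{1-s}$, and the same bound follows for $\sum_{t\le T}\|A(x^t-x^*)\|^2$. Now apply (2). ∎

The remaining range is covered by the argument of [8], which we include for completeness.

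**Proposition 1.** *Every $\kappa\ge1$ is stable.*

*Proof.* Consider $\mathfrak Q(x,y)=Q(x)+\frac12(\rho-\frac1\lambda)\|Ax-\lambda y\|^2\ge Q(x)$. By convexity, the update of block $i$ lowers $\mathfrak Q$ by at least $\frac\rho2\|A_i(x_i^t-x_i^{t-1})\|^2+\|x_i^t-x_i^{t-1}\|_{M_i}^2$. The dual update divides $Ax-\lambda y$ by $1+\kappa$, so it does not raise $\mathfrak Q$.

Hence $(x^t)$ is bounded, these increments vanish, and $Ax^t-\lambda y^t\to0$. The optimality conditions of the subproblems then give $\operatorname{dist}(0,\partial Q(x^t))\to0$. Thus $Q(x^t)\to\min Q$, and $y^t\to y^*$ by (2). ∎

## 4 Sharpness of the Threshold

### 4.1 Convex Functions

The margin has a geometric meaning. The traces of products of $N$ complex rank-one orthogonal projections are known as Bargmann invariants. They are exactly the $N$-th powers of the points of the regular polygon spanned by the $N$-th roots of unity [12, 18]. The inequality $\Gamma_N>0$ says that $1/(\zeta R)$ lies outside this set.

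The two-dimensional configurations that attain the boundary of the set appear in [4, 7, 12]. We use them to build runs of Algorithm 1.

**Theorem 3.** *Let $N\ge3$ and $0<\kappa\le\kappa_N$. There are matrices $A_i\in\mathbb R^{4\times2}$ with orthonormal columns for which Algorithm 1, with $f_i=0$ and $M_i=0$, has a bounded run such that $Q(x^t)-\min Q$ is a positive constant and $y^t$ does not converge. If $\kappa<\kappa_N$, other such matrices give a run along which $Q(x^t)$ grows geometrically. No $\kappa\le\kappa_N$ is stable.*

*Proof.* We first find $\zeta\ne1$ with $0<|\zeta|\le1$ such that

$$
\frac1{\zeta R(\zeta)}=\ell^Ne^{\mathrm i\phi},\qquad 0<\phi\le\pi,\qquad \ell\cos\frac{\pi-\phi}N=\cos\frac\pi N. \tag{11}
$$

A zero of the margin provides such a point on the unit circle. If $\kappa<\kappa_N$, the margin changes sign on a compact subinterval of $(0,\pi)$. The sign change in the last equation of (11) persists on a slightly smaller circle, so we may also take $|\zeta|<1$.

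Let $\alpha=(\pi-\phi)/N$. By (11), we have $\ell<1$, and $\ell e^{\mathrm i\alpha}$ lies on the chord between $e^{\pm\mathrm i\pi/N}$. Write it as a convex combination $t_+e^{\mathrm i\pi/N}+t_-e^{-\mathrm i\pi/N}$. Put

$$
\omega_\pm=\ell e^{-\mathrm i\alpha\pm\mathrm i\pi/N},\qquad p_i=\big(\sqrt{t_+}\,\omega_+^{\,i},\ \sqrt{t_-}\,\omega_-^{\,i}\big)\in\mathbb C^2\quad(0\le i\le N).
$$

Then $\|p_i\|=\ell^i$ and $t_+\omega_++t_-\omega_-=\ell^2$. It follows that $p_i$ is Hermitian-orthogonal to $p_i-p_{i-1}$. Also $p_0=\zeta Rp_N$.

Define $\xi_i=(p_i-p_{i-1})/\delta\ne0$ and $\eta=p_N/(1+\kappa\delta)\ne0$. Direct substitution gives

$$
\sum_j\xi_j=(1+\kappa-\zeta)\eta,\qquad p_i=\sum_{j\le i}\xi_j+\zeta\sum_{j>i}\xi_j+(1-\kappa)\zeta\eta .
$$

Let $A_i:\mathbb C\to\mathbb C^2$ be multiplication by $\xi_i/\|\xi_i\|$, viewed as a real $4\times2$ matrix. With $x^*=0$, the sequences

$$
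x_i^t=\|\xi_i\|\,\zeta^{-t},\qquad y^t=\rho\,\zeta^{-t}\eta
$$

satisfy (7) and (8) with $p_i^t=\zeta^{-t}p_i$ and $\eta^t=y^t/\rho$. They therefore form a run, along which $Q(x^t)$ is a positive multiple of $|\zeta|^{-2t}$, while $\min Q=0$.

For $|\zeta|=1$, replace each $f_i$ by the indicator function of a closed disc centered at $0$ that contains the orbit. The run is unchanged and $Q$ becomes coercive, so $\kappa$ is not stable. ∎

**Remark 1.** These examples have the form (1): take $z=-A_Nx_N$ and let $f$ be the indicator function of a plane or a disc. For $\kappa<\kappa_N$, the iteration matrix has an eigenvalue of modulus greater than one. Divergence therefore persists for $f_i=\mu\|\cdot\|^2$ and $M_i=\mu I$ with small $\mu>0$. This includes the linearized updates of [8] with suitable step sizes.

### 4.2 Nonconvex Functions

Without convexity, no $\kappa<1$ works for any $N$. Let $A_i=0$ for $i<N$, let $M_N=0$, and let $f$ be the indicator function of $\{-1,1\}\subset\mathbb R$. Then $z^t=\operatorname{sign}y^{t-1}$, and $y^t=(-1)^t\rho/(2+\kappa)$ is a cycle. So the condition $\rho\lambda\ge1$ of [8] cannot be relaxed in the nonconvex setting, and convexity adds exactly the interval $(\kappa_N,1)$.

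## 5 Numerical Values

The table lists approximate values of the threshold from Lemma 1. They are not used in any proof. The entry for $N=2$ is the result of [11].

| $N$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| threshold for $\rho\lambda$ | 0 | 0.075 | 0.18 | 0.28 | 0.57 | 0.95 |

With three nonsmooth blocks, the proximal step $1/\rho$ may be about thirteen times larger than the descent argument permits. The limit (3) is approximately $5.335$ and is attained near $\theta=0.8$. For many blocks, the first oscillation to appear thus has a period of about eight sweeps.

## 6 Conclusion

For convex problems with any number $N\ge3$ of nonsmooth blocks, Moreau-Yosida regularization stabilizes the Gauss-Seidel primal-dual sweep exactly when $\rho\lambda>\kappa_N$. Nonsmoothness, high dimension and proximal terms do not move this threshold beyond its value for small least-squares problems. We have not shown that the exponent in Theorem 2 is optimal, nor that the primal iterates have a single limit when the minimizer is not unique. It would also be natural to seek the corresponding thresholds for other dual damping rules, such as that of [5].

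## References

[1] M. Becker and E. L. Stark. On a hierarchy of quolynomial inequalities for tan x. *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.*, 1978.

[2] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155, 2016.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[4] M. Oszmaniec, D. J. Brod and E. F. Galvão. Measuring relational information between quantum states, and applications. *New J. Phys.* 26, 2024.

[5] W. Kong and R. D. C. Monteiro. Global complexity bound of a proximal ADMM for linearly constrained nonseparable nonconvex composite programming. *SIAM J. Optim.* 34, 2024.

[6] M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26, 2016.

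[7] M.-S. Li and Y.-X. Tan. On the Bargmann invariants for quantum imaginarity. arXiv:2412.08022.

[8] E. Laude, T. Wu and D. Cremers. A nonconvex proximal splitting algorithm under Moreau-Yosida regularization. *AISTATS*, 2018. arXiv:1710.06623.

[9] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[10] T. Lin, S. Ma and S. Zhang. Iteration complexity analysis of multi-block ADMM for a family of convex minimization without strong convexity. arXiv:1504.03087.

[11] T. Lin, S. Ma and S. Zhang. Global convergence of unmodified 3-block ADMM for a class of convex minimization problems. arXiv:1505.04252.

[12] S. S. Pratapsi, J. Gouveia, L. Novo and E. F. Galvão. An elementary characterization of Bargmann invariants. arXiv:2506.17132.

[13] Short periodic counterexamples for multiplier-relaxed ADMM. Preprint, arXiv:2612.20876.

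[14] M. Tao and X. Yuan. Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. arXiv:1609.07221.

[15] M. Tao and X. Yuan. On Glowinski's open question on the alternating direction method of multipliers. *J. Optim. Theory Appl.* 179, 2018.

[16] V. Vigon. *Simplifiez vos Lévy en titillant la factorisation de Wiener-Hopf.* PhD thesis, INSA Rouen, 2002.

[17] J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control* 13, 1968.

[18] J. Xu. Numerical ranges of Bargmann invariants. arXiv:2506.13266.

[19] K. Xu and X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396.

[20] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.

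## A Proofs

We write $\epsilon=1-\kappa=2\nu/(1+\nu)$ and $h=\delta/(1+\delta)$. Then $\log R=-\log(1-\epsilon h)$, and $|h|\le2/3$ on the unit circle.

### A.1 Proof of Lemma 2

The case $N=3$ is trivial, since $\nu<1$. For $N\ge4$, the two bounds on $\nu$ correspond to $\epsilon=16/(3N+5)$ and $\epsilon=5.34/(N+1.67)$. By Lemma 1, it suffices to show that $\Gamma_N(1-\epsilon,\pi/4)<0$ at these values.

At $\theta=\pi/4$ we have $h=(3-3/\sqrt2+\mathrm i/\sqrt2)/(5-2\sqrt2)$. To five decimals,

$$
h=0.40463+0.32562\,\mathrm i,\qquad \tfrac{h^2}2=0.02885+0.13175\,\mathrm i,\qquad\tfrac{h^3}3=-0.02082+0.04180\,\mathrm i,
$$

and $\sum_{j\ge4}|h|^j/j<0.032$. Hence, for $0\le\epsilon\le1$,

$$
\log|R|\ge\epsilon\,(0.4046+0.0288\epsilon-0.053\epsilon^2),\qquad \vartheta:=\arg R\ge0.3256\epsilon+0.1317\epsilon^2 .
$$

The inequality $\tan x<\pi^2x/(\pi^2-4x^2)$ on $(0,\pi/2)$, from [1], gives

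$$
\begin{aligned}
\Big(N-\frac4N\Big)\int_0^\phi\tan\frac{\pi-x}N\,dx&\le\frac{\phi(2\pi-\phi)}2=\frac{7\pi^2}{32}-\frac{3\pi}4\vartheta-\frac{\vartheta^2}2\\
&\le2.159-0.767\epsilon-0.363\epsilon^2-0.0428\epsilon^3 .
\end{aligned}
$$

For $\epsilon=16/(3N+5)$ and $N\ge4$ we have

$$
\Big(N-\frac4N\Big)\epsilon\ge\frac{16}3-\frac53\epsilon-\frac{17}{16}\epsilon^2. \tag{12}
$$

Multiplying out, we obtain

$$
\Big(N-\frac4N\Big)\Gamma_N\le0.0012-\epsilon\,U(\epsilon),\qquad U(\epsilon)=0.246-0.398\epsilon+0.1\epsilon^2+0.056\epsilon^3. \tag{13}
$$

The polynomial $U$ decreases on $[0,1]$, with $U(0.2)>0.17$ and $U(16/17)>0.0066$. For $4\le N\le700$ we have $0.0076\le\epsilon\le16/17$. Splitting this interval at $0.2$ shows that $\epsilon U(\epsilon)>0.0012$.

For $N>700$ and $\epsilon=5.34/(N+1.67)$, inequality (12) holds with $0.006$ added on the right. This lowers the bound in (13) by at least $0.0024$ and makes it negative. ∎

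### A.2 Proof of Lemma 3

Let $a=(i-2)/N$, $F=F^{(i)}$ and $W=F/\delta$. Then

$$
\frac{\zeta W'}W=\sum_{k\ge1}c_k\zeta^k,\qquad c_k=s-a(2^{-k}-\beta^k)+k\psi_k .
$$

Set $d_0=c_1$, $d_k=c_{k+1}-c_k$ for $k\ge1$, and $d(\zeta)=\sum_{k\ge0}d_k\zeta^k$. Note that $c_1\le2.5/N<1$. The series $\Phi:=-F'=W(1-d)$ therefore has $\Phi_0>0$, and

$$
\frac{\zeta\Phi'}{\Phi}=\sum_{k\ge1}c_k\zeta^k-\frac{\zeta d'}{1-d}=:\sum_{k\ge1}L_k\zeta^k. \tag{14}
$$

**Step 1: it suffices that $(L_k)$ is excessive and $L_k\le1$.** Assume this. The recursion $k\Phi_k=\sum_{l<k}L_{k-l}\Phi_l$ gives $0\le\Phi_k\le\Phi_0$. Put $S=\sum_{j\ge1}r_j\Phi_{k+j}$. Apply the recursion at the indices $k+j$ and separate the terms with $l<k$. This gives

$$
(k+1)S\le k\Phi_k+\sum_{l\ge0}\Phi_{k+l}\sum_{j>l}r_j=\Big(k+\frac{1-\kappa}2\Big)\Phi_k+\kappa S,
$$

because $\sum_{j>l}r_j=\kappa r_l$ for $l\ge1$. Hence $S\le\Phi_k$. So $(\Phi_k)$ is excessive, and so is $F_n=\Phi_{n-1}/n$.

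**Step 2: $N\le700$.** Here $\psi=0$, and for $k\ge1$ the number $d_k=a\big(2^{-k-1}-(1-\beta)\beta^k\big)$ has the sign of $a$. If $i=1$, both $W$ and $1-d$ have nonnegative coefficients, so $F_n\ge0$.

Now let $i\ge2$, so that $0\le a\le1-s$. Then (14) gives $L_k\le c_k\le s<1$. By Lemma 2 we may assume

$$
s\ge s_0:=\frac{6\nu}{8+3\nu}.
$$

Differentiating $F$ gives

$$
\Phi=(1-s)\,\delta^{-s}R^a\,\frac{(1+\mu_+\delta)(1+\mu_-\delta)}{(1+\delta)(1+\kappa\delta)},\qquad \mu_+\mu_-=\kappa,\quad\mu_++\mu_-=1+\kappa+\frac{a\epsilon}{1-s}.
$$

With $\gamma_\pm=\mu_\pm/(1+\mu_\pm)$, it follows that

$$L_k=s+(1-a)2^{-k}+(1+a)\beta^k-\gamma_+^k-\gamma_-^k.$$

Put $\chi_k(x)=x^kR(x)$. We must show that the following numbers are nonnegative:

$$
\tilde L_k:=(1+\nu)\Big(L_k-\sum_jr_jL_{k+j}\Big)=s+(1-a)\chi_k(\tfrac12)+(1+a)\chi_k(\beta)-\chi_k(\gamma_+)-\chi_k(\gamma_-).
$$

*The case $k\ge2$.* The function $\chi_k$ is a positive multiple of $(x^2-x^3/2)\cdot x^{k-2}/(1-\beta x)$. It is therefore increasing and convex on $[0,2/3]$.

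As $a$ grows from $0$ to $1-s$, the root $\mu_+$ grows from $1$ to $1+\sqrt\epsilon\le2$. We have $d\gamma_\pm/d\log\mu_+=\pm\gamma_\pm(1-\gamma_\pm)$. Also $\gamma_+(1-\gamma_+)\ge\gamma_-(1-\gamma_-)$, since $\mu_+\mu_-\le1$. Thus $\chi_k(\gamma_+)+\chi_k(\gamma_-)$ increases with $a$, and $\tilde L_k$ is smallest at $a=1-s$. With $\gamma_\pm$ evaluated there,

$$
\tilde L_k\ge s_0\big(1+\chi_k(\tfrac12)-\chi_k(\beta)\big)-D_k,\qquad D_k:=\chi_k(\gamma_+)+\chi_k(\gamma_-)-2\chi_k(\beta). \tag{15}
$$

At this value of $a$ we have $\gamma_++\gamma_-=2/(2+\nu)$ and $\gamma_+\gamma_-=\beta/(2+\nu)$. Writing $Z=(3-\nu)(9+4\nu-\nu^2)$, we find

$$
D_0=-\frac{16\nu^2}Z,\qquad D_2=\frac{\nu P_2}{2(2+\nu)^2Z},\qquad D_3=\frac{\nu P_3}{4(2+\nu)^3Z},
$$

where

$$
\begin{aligned}
P_2&=162+181\nu+9\nu^2-70\nu^3-28\nu^4+\nu^5+\nu^6,\\
P_3&=648+782\nu-111\nu^2-406\nu^3-19\nu^4+106\nu^5+27\nu^6-2\nu^7-\nu^8 .
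\end{aligned}
$$

The following three polynomials vanish at $\nu=0$.

| Polynomial | Coefficients of $\nu,\nu^2,\dots$ |
|---|---|
| $2(2+\nu)P_2-P_3$ | $266,\ 509,\ 144,\ -233,\ -158,\ -21,\ 4,\ 1$ |
| $24(2+\nu)^3Z-(8+3\nu)P_3$ | $152,\ 1950,\ 2837,\ 722,\ -815,\ -510,\ -65,\ 14,\ 3$ |
| $3(4+2\nu-\nu^2)(2+\nu)^2Z-(8+3\nu)P_2$ | $154,\ -87,\ -13,\ 239,\ 133,\ 4,\ -6$ |

In each row all partial sums are positive, so the polynomial is nonnegative on $[0,1]$ by Abel summation. The rows give, in order,

$$
D_3\le D_2,\qquad D_3\le s_0,\qquad D_2\le s_0\Big(1+\frac{2\nu-\nu^2}4\Big).
$$

Moreover,

$$
4\big(\chi_2(\tfrac12)-\chi_2(\beta)\big)=2\nu-\nu^2+\frac{2\nu}{3+\nu}-\frac{2\nu(1-\nu)^2}{3-\nu}\ge2\nu-\nu^2 .
$$

So (15) yields $\tilde L_2\ge0$.

The sequence $(D_k-D_{k+1})/\beta^k$ is a sum of two positive exponentials minus a constant, and hence is convex in $k$. It is negative at $k=0$ or $k=1$, because $D_0<0<D_2$. It is nonnegative at $k=2$, and therefore at all $k\ge2$. Thus $D_k\le D_3\le s_0$ for $k\ge3$, and (15) yields $\tilde L_k\ge0$.

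*The case $k=1$.* We have $\tilde L_1=\beta\tilde L_2+(1-\beta)(2L_1-L_2)$. Put $B=1-c_1$, so that $B\ge a(1+\nu/2)$. From (14),

$$L_1=c_1-d_1/B,\qquad L_2\le c_1+d_1-2d_2/B.$$

Here $c_1=s-a\nu/2$, $d_1=a\nu^2/4$ and $d_2-d_1\ge-a\nu^3/8$. Therefore

$$
2L_1-L_2\ge s_0-(1-s_0)\frac{\nu(2+\nu)}4-\frac{\nu^3}{4+2\nu}\ge\frac\nu{8+3\nu}\Big(2-\frac\nu2-\frac{5\nu^2}4\Big)>0 .
$$

So $(L_k)$ is excessive, and Step 1 applies.

**Step 3: $N>700$.** Take $s\ge1.999/N$. Lemma 2 gives $|a|\nu\le2.67/N$ and $\nu<0.004$. We have

$$
c_k-kd_k=s-aI_k+k(k+1)(\psi_k-\psi_{k+1}),\qquad I_k=\int_\beta^{1/2}k(k+1)x^{k-1}(1-x)\,dx .
$$

Here $I_1\le0.51\nu$, and $I_k\le\nu k(k+1)2^{-k-1}$ for $k\ge2$. We also have $\sigma_2>0.95$, $\sigma_4>0.84$ and $\sigma_k\le\min\{1,(8/k)^2,(8/k)^4\}$. This gives the following lower bounds.

| | $k=1$ | $k=2,3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| $N(s-aI_k)$ | $0.63$ | $-0.0035$ | $0.33$ | $0.74$ |
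| $Nk(k+1)(\psi_k-\psi_{k+1})$ | $-0.02$ | $0.0285$ | $-0.2$ | $-0.651$ |

The two quantities are at most $2.005$ and $0.651$, respectively. Hence

$$0.025\le N(c_k-kd_k)\le2.66\qquad\text{for all }k\ge1.$$

The part of $kd_k$ that does not involve $\psi$ has modulus at most $|a|I_k\le2.003/N$. The remaining part has modulus at most $0.64/N$. Also $\sum_kk\sigma_k\le36+32$. Consequently,

$$
\sup_kk|d_k|\le\frac{2.65}N,\qquad\sum_{k\ge0}|d_k|\le s+\frac\nu N+\frac{2\cdot68}{200N}\le\frac{2.7}N .
$$

By (14), $L_k$ differs from $c_k-kd_k$ by a coefficient of $\zeta d'\sum_{j\ge1}d^j$. That coefficient has modulus at most $7.2/N^2<0.011/N$. So $0.014\le NL_k\le2.7$. Since $2.7\sum_jr_j\le2.7\nu<0.014$, the sequence $(L_k)$ is excessive. Step 1 completes the proof for all $i$. ∎

### A.3 Proof of Lemma 4

By conjugation symmetry, it suffices to consider $\zeta=e^{-\mathrm i\theta}$ with $0<\theta\le\pi$ and its $N$-th roots $\omega_j=e^{\mathrm i(2\pi j-\theta)/N}$, $0\le j<N$. Put $\varsigma=N\operatorname{Im}\psi(\zeta)$.

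The function $J(x)=1+2\sum_{k\ge1}\sigma_k\cos kx$ is $2\pi$ times the periodized density of a sum of four independent uniform variables on $[-\frac18,\frac18]$. Thus $0\le J\le8\pi$, and $J$ vanishes unless $|x|\le\frac12$ modulo $2\pi$. Since $\tau_k=-\frac2{\sqrt3}\sin\frac{2\pi k}3$, for $N>700$ we get

$$
\varsigma=\frac{J(\theta-2\pi/3)}{400\sqrt3}.
$$

So in all cases $0\le\varsigma\le0.04$, and $\varsigma=0$ unless $N>700$ and $|\theta-2\pi/3|\le\frac12$.

First take the limiting exponent $s=2/N$. Since $\arg\delta=(\pi-\theta)/2$,

$$
\frac{H(\omega_j)}{|V|}=|R|^{-1/N}e^{\mathrm i(\phi-\pi+\varsigma)/N}-e^{\mathrm i((2j-1)\pi+\varsigma)/N}.
$$

The real part is at least $|R|^{-1/N}\cos\frac{\pi-\varsigma-\phi}N-\cos\frac{\pi-\varsigma}N$. This is positive exactly when

$$
\int_0^\phi\tan\frac{\pi-\varsigma-x}N\,dx>\log|R|. \tag{16}
$$

If $\varsigma=0$, then (16) is the inequality $\Gamma_N>0$, which holds by Lemma 1. Otherwise, Lemma 2 and $|h|\le2/3$ give $|\log R|\le3.6/N$, so $1.58\le\phi\le2.6$. The integral is then at least $\phi(2\pi-2\varsigma-\phi)/(2N)>3.64/N$, and (16) holds again.

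Thus each $\arg H(\omega_j)$ is a continuous function of $\theta\in(0,\pi]$ with values in $(-\pi/2,\pi/2)$. For $j\ge1$, its limit at $\theta=0$ is $-\pi/2+(j-1)\pi/N$. For $j=0$, expansion (4) gives

$$
R^{-1/N}-\omega_0=\mathrm i\kappa\theta/N+O(\theta^2), \tag{17}
$$

so the limit is $\pi/2-\pi/N$. The arguments therefore extend continuously to $[0,\pi]$. They stay below $\pi/2$, and they can equal $-\pi/2$ only at $\theta=0$.

Lowering $s$ from $2/N$ adds $(2/N-s)(\pi-\theta)/2$ to each argument. This term is nonnegative, positive at $\theta=0$, and uniformly small for $s$ close to $2/N$. By compactness, all arguments then lie in a closed subinterval of $(-\pi/2,\pi/2)$. This proves $\operatorname{Re}H\ge c|H|$. The same conclusion holds for $H_0$, whose argument at $s=2/N$ is $(\phi-\pi+\varsigma)/N\in[-\pi/3,0]$.

Finally, (17) shows that $|H(\omega)|$ has order $|1-\omega|^{1-s}$ near $\omega=1$. It tends to infinity at the other $N$-th roots of unity, and it is continuous and nonzero elsewhere. This proves the last bound. ∎
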